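\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\qed}{\hfill $\Box$}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\LAS}{\mathrm{LAS}}
\newcommand{\las}{\mathrm{las}}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{obse}{Observation}

\title{The stable set polytope of $(sH,K_r)$-free graphs\\ and the Lasserre hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lasserre hierarchy is a sequence of semidefinite relaxations of the stable set polytope $\STAB(G)$ of a graph $G$. We determine the graphs $H$ such that, for all $s$ and $r$, some fixed level of the hierarchy equals $\STAB(G)$ for every $(sH,K_r)$-free graph $G$: they are the graphs of maximum degree at most one. On the positive side, level $2R(r,s)-2$ describes the stable set polytope of every $(sK_2,K_r)$-free graph, where $r,s\ge2$ and $R(r,s)$ is the Ramsey number. On the negative side, no fixed level gives even the stability number of all $(11P_3,K_8)$-free graphs, or of all $(P_{76},$triangle$)$-free graphs.
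\end{abstract}

\section{Introduction}

For a graph $G=(V,E)$, let $\STAB(G)\subseteq\mathbb{R}^V$ be the polytope whose vertices are the incidence vectors of the stable sets of $G$. Nonnegativity and clique inequalities describe it exactly when $G$ is perfect \cite{Chv}. For most other classes in which a maximum weight stable set can be found efficiently, no description is known.

One approach is to list the facet-inducing graphs of the class. Mosca \cite{Mos} follows it for $(P_6,$triangle$)$-free graphs and proposes a finite list. However, such lists become infinite very early, even when the clique number is bounded. The antiwebs on $4p-1$ vertices with stability number $p$ are $(2K_2,K_4)$-free and facet-inducing \cite{Tro}. The list of \cite{Mos} itself omits an infinite family (see Remark 1).

The Lasserre hierarchy \cite{Las,Lau} gives a notion of bounded description that allows infinitely many facet-inducing graphs. Its $k$-th level $\LAS_k(G)\supseteq\STAB(G)$ is defined by one semidefinite constraint on variables indexed by the stable sets of at most $2k$ vertices. A class has {\em bounded Lasserre rank} if, for some $k$, all its graphs satisfy $\LAS_k(G)=\STAB(G)$. This holds for perfect graphs \cite{GLS} and for graphs of bounded stability number \cite{Lau}, hence for every hereditary class with finitely many facet-inducing graphs. It also holds for near-bipartite graphs (see \cite{BENT}) and for graphs of bounded treewidth (see \cite{BO}). The classical lower bounds \cite{Gri,Sch} come from matchings in large cliques and from random parity constraints, and the corresponding graphs have long induced paths. Au and Tun\c{c}el \cite{AT} give graphs, which are $(P_6,$triangle$)$-free, of linear rank in the weaker semidefinite hierarchy of Lov\'asz and Schrijver. The facets that they use are already valid for $\LAS_2$.

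In this paper we consider graphs of bounded clique number that exclude $s$ disjoint copies of a graph $H$ as an induced subgraph. We prove that $(sK_2,K_r)$-free graphs have bounded Lasserre rank, with an explicit bound (Theorem \ref{positive}). We then prove that the rank is unbounded for $(11P_3,K_8)$-free graphs (Theorem \ref{negative}) and for $(P_{76},$triangle$)$-free graphs (Theorem \ref{triangle}). It follows that $(sH,K_r)$-free graphs have bounded Lasserre rank for all $s$ and $r$ if and only if $H$ has maximum degree at most one (Theorem \ref{dichotomy}).

The upper bound combines the tensor power trick with the familiar idea of representing a set by a small subset that has the same neighborhood (cf.\ \cite{BV}). The lower bound combines the polynomial method, in the style of \cite{NS}, with the use of Ramsey's theorem to force order invariance, as in \cite{MSM}. It exploits the inability of bounded polynomials of low degree to perform a binary search; see \cite{BuV} for a quantitative result of that kind. The proofs are self-contained apart from Ramsey's theorem.

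The results may be of interest for two further reasons. (i) The class of $sK_2$-free graphs has polynomially many maximal stable sets \cite{BY}, which gives an extended formulation by enumeration. The proof of Theorem \ref{positive} shows that for bounded clique number every valid inequality has a certificate of bounded degree. (ii) The Maximum Weight Stable Set Problem is polynomial for $sP_3$-free graphs \cite{BM} and quasi-polynomial for $P_t$-free graphs \cite{GL}. So the failure of the hierarchy on these classes is not explained by NP-hardness.

\section{Basic notation and preliminaries}

We write $P_t$ and $K_t$ for the path and the clique on $t$ vertices, and $sH$ for the disjoint union of $s$ copies of $H$. A graph is {\em $(H_1,H_2)$-free} if it has no induced copy of $H_1$ or of $H_2$. For a stable set $S$, let $N(S)$ be the set of vertices with a neighbor in $S$. The stability number of $G$ is $\alpha(G)$. The Ramsey number $R(r,s)$ is the least $n$ such that every $K_r$-free graph on $n$ vertices has a stable set of size $s$.

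\subsection{$\STAB(G)$ and the Lasserre hierarchy}

We work with real functions on the family of stable sets of $G$. For $T\subseteq V$, let $x_T(S)$ be $1$ if $T\subseteq S$ and $0$ otherwise, and write $x_v=x_{\{v\}}$. Thus $x_Tx_{T'}=x_{T\cup T'}$, and $x_T=0$ if $T$ is not stable. Let $\mathcal{R}_k$ be the span of the $x_T$ with $|T|\le k$.

A {\em functional of level $k$} is a linear map $\mu:\mathcal{R}_{2k}\to\mathbb{R}$ with $\mu(1)=1$ and $\mu(q^2)\ge0$ for all $q\in\mathcal{R}_k$. Let $\LAS_k(G)$ be the set of vectors $(\mu(x_v))_{v\in V}$ given by such functionals, and let $\las_k(G)$ be the largest coordinate sum of such a vector. Note that $\mu(q)^2\le\mu(q^2)$ for $q\in\mathcal{R}_k$. If $q\in\mathcal{R}_k$ takes only the values $0$ and $1$, then $0\le\mu(q)\le1$.

The following duality is standard.

\begin{prop}\label{duality}
If $\las_k(G)=\alpha(G)$, then there is a map $Q$ from the stable sets of $G$ to a Euclidean space, with coordinates in $\mathcal{R}_k$, such that $\|Q(S)\|^2=\alpha(G)-|S|$ for all $S$.
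\end{prop}

{\bf Proof.} The sums of squares of elements of $\mathcal{R}_k$ form a convex cone. It is closed, since $\dim\mathcal{R}_k$ squares always suffice and a bound on the sum bounds each square. If $f=\alpha(G)-\sum_vx_v$ is not in the cone, some linear map $\mu$ is nonnegative on the cone and has $\mu(f)<0$. Add a small positive multiple of the evaluation at $\emptyset$ and rescale so that $\mu(1)=1$. This gives $\las_k(G)>\alpha(G)$. \qed

\begin{obse}\label{transfer}
Let $\varphi$ map the stable sets of $G$ to stable sets of $G'$, with $x_v\circ\varphi\in\mathcal{R}_1$ for every vertex $v$ of $G'$. If $\mu$ is a functional of level $k$ for $G$, then $f\mapsto\mu(f\circ\varphi)$ is one for $G'$. \qed
\end{obse}

We use a special case of the ferries of \cite{Mos}. The {\em ferry of order $m$} consists of $m$ disjoint paths $a_ic_ib_i$, together with the edges $a_ib_j$ for all $i\ne j$.

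\begin{obse}[\cite{Mos}]\label{ferry}
Every ferry is $P_6$-free.
\end{obse}

{\bf Proof.} Suppose that an induced path has an inner vertex $c_i$. Beyond $a_i$ it can continue only with some $b_j$ and then $c_j$. Beyond $b_i$ it can continue only with some $a_l$ and then $c_l$. If it continues on both sides, then $j=l$ and $c_j$ cannot be used. So it has at most five vertices.

Hence the inner vertices of an induced $P_6$ would form a path $a_ib_ja_lb_i$. Its ends would have to be $b_l$ and $a_j$, which are adjacent. \qed

\medskip
{\bf Remark 1.} Add to a ferry two adjacent vertices $a_0,b_0$, with $a_0$ adjacent to every $b_i$ and $b_0$ to every $a_i$. The result is an induced subgraph of a larger ferry, so it is $(P_6,$triangle$)$-free. By Lemma 9(i) of \cite{AT}, the inequality $\sum_vx_v\le m+1$ defines a facet for it. These graphs are therefore exceptions to Lemma 4 of \cite{Mos}, and for large $m$ they are missing from the list given there. We do not use that list. The inequality is valid for $\LAS_2$, because its slack is the sum of the $0/1$-valued functions $(1-x_{a_i})(1-x_{b_i})-x_{c_i}$ for $1\le i\le m$ and $1-x_{a_0}-x_{b_0}-\sum_{i=1}^mx_{a_i}x_{b_i}$.

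\subsection{On bounded functions of low degree}

A function on a subset of a finite product of sets has {\em degree at most $k$} if it is a sum of functions that each depend on at most $k$ coordinates.

Let $F$ be such a function from $\Omega^W$ to a Euclidean space, and fix $P\in\Omega^W$. Then $F$ has a unique {\em expansion at $P$}, namely $F=\sum_Tc_T1_T$. Here $T$ ranges over the partial maps from $W$ to $\Omega$ whose domain has at most $k$ elements and which differ from $P$ at each of them, and $1_T$ indicates the points that extend $T$.

\begin{lemm}\label{coefficients}
For each $k$ there is a constant $\gamma_k$ such that, if $|\Omega|\le5$, then $\sum_T\|c_T\|^2\le\gamma_k\max\|F\|^2$.
\end{lemm}

{\bf Proof.} First let $\Omega=\{0,1\}$ and $P=0$, so that $F$ is a multilinear polynomial in variables $t_i$. Let the $t_i$ be independent and equal to $1$ with probability $\delta$. Put
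$$g(\delta)=\sum_{T\subseteq W}\mathbb{E}\,\|\partial_TF\|^2,$$
where $\partial_T$ is the derivative in the variables of $T$. Then $g$ is a polynomial of degree at most $2k$, and $g(0)=\sum_T\|c_T\|^2$.

Write $F=\sum_Ab_A\prod_{i\in A}(t_i-\delta)$ and $\nu=\delta(1-\delta)$. By orthogonality,
$$\mathbb{E}\,\|F\|^2=\sum_A\|b_A\|^2\nu^{|A|},\qquad g(\delta)=\sum_A\|b_A\|^2(1+\nu)^{|A|}.$$
So $0\le g\le7^k\max\|F\|^2$ on $[1/4,3/4]$. The value at $0$ of a polynomial of degree at most $2k$ is bounded by a constant, depending only on $k$, times its largest absolute value on this interval. This proves the first case.

In general, choose for each coordinate one value other than that of $P$, uniformly and independently. Apply the first case to the resulting two-valued restriction. Each $c_T$ survives with probability at least $4^{-k}$, so the lemma follows by taking expectations. \qed

\medskip
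Let $w=w_0\cdots w_m$ be a word, and let $t=(t_1,\dots,t_m)$ be integers with $0=t_0<t_1<\dots<t_m<t_{m+1}=N$. The {\em stretching} $w[t]$ is the word of length $N$ with the letter $w_i$ in positions $t_i+1,\dots,t_{i+1}$. We call $t_1,\dots,t_m$ its {\em cuts}.

\begin{lemm}\label{pumping}
Let $\mathcal{W}$ be a set of nonempty words over a finite alphabet, and fix $k$ and $C$. For every large $N$, let $\Phi_N$ be a function of degree at most $k$, with values in $[0,C]$, on the stretchings of length $N$ of the words of $\mathcal{W}$. Then there is a function $\Phi:\mathcal{W}\to[0,C]$ with the following properties.
\begin{enumerate}
\item[$(i)$] For all $m$ and $\delta>0$ there are $N$ and an $m$-element set $T\subseteq\{1,\dots,N-1\}$ such that $|\Phi_N(w[t])-\Phi(w)|\le\delta$ whenever $w\in\mathcal{W}$ and all cuts lie in $T$.
\item[$(ii)$] If the words $\mathbf{a}$ and $\mathbf{b}$ end in the same letter and $\mathbf{ab}^n\mathbf{c}\in\mathcal{W}$ for all $n\ge0$, then $\Phi(\mathbf{ab}^n\mathbf{c})$ does not depend on $n$.
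\end{enumerate}
\end{lemm}

{\bf Proof.} For given $m$, apply Ramsey's theorem once for each of the finitely many words $w\in\mathcal{W}$ of length at most $m+1$. This gives $N$ and an $m$-element set of cuts on which $\Phi_N(w[t])$ varies by at most $1/m$ for each such $w$. Pass to a sequence of values of $m$ along which these numbers converge for every $w$, and call the limit $\Phi(w)$. This proves $(i)$.

For $(ii)$, let $c$ be the common last letter. Take a stretching of $\mathbf{ab}^{n+k+1}\mathbf{c}$ with cuts in a set $T$ given by $(i)$. The first $k+1$ copies of $\mathbf{b}$ occupy disjoint intervals. For $A\subseteq\{1,\dots,k+1\}$, overwrite with $c$ the intervals whose index is not in $A$. Each copy of $\mathbf{b}$ is preceded by $c$, so the result is a stretching of $\mathbf{ab}^{n+|A|}\mathbf{c}$ with cuts in $T$.

Any $k$ positions miss one of the intervals. Hence the values of $\Phi_N$ on these words, with signs $(-1)^{|A|}$, sum to zero. Letting $\delta\to0$, we see that the $(k+1)$-st differences of $n\mapsto\Phi(\mathbf{ab}^n\mathbf{c})$ vanish. So this sequence is a bounded polynomial, and is constant. \qed

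\section{The stable set polytope of $(sK_2,K_r)$-free graphs}

The idea is to square the objective function repeatedly. After each squaring we shorten the monomials without changing their neighborhoods, so the degree stays bounded.

\begin{lemm}\label{squaring}
Let $d\ge1$. Suppose that every stable set $S$ of $G$ has a subset $\beta(S)$ with $|\beta(S)|\le d$ and $N(\beta(S))=N(S)$. Then $\LAS_{2d}(G)=\STAB(G)$.
\end{lemm}

{\bf Proof.} Let $\mu$ be a functional of level $2d$. Let $w\in\mathbb{R}^V$ be nonnegative, and let $\alpha_w$ be the largest weight of a stable set. The numbers $\mu(x_v)$ are nonnegative, and $\STAB(G)$ is down-closed in the nonnegative orthant. So it suffices to prove $\sum_vw_v\mu(x_v)\le\alpha_w$.

We define {\em good} sequences $\tau$ of $2^j$ vertices, each with a stable {\em base} $B(\tau)$ of size at most $d$, by induction on $j$. A single vertex $v$ is good and has base $\{v\}$. The concatenation $\tau\tau'$ of two good sequences of length $2^j$ is good if $B(\tau)\cup B(\tau')$ is stable, and then its base is $\beta(B(\tau)\cup B(\tau'))$. Let $w_\tau$ be the product of the weights of the entries of $\tau$, and put
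$$Z_j=\sum_{\tau\text{ good of length }2^j}w_\tau\,x_{B(\tau)}\ \in\ \mathcal{R}_d .$$
In particular $Z_0=\sum_vw_vx_v$.

\medskip
{\bf Claim 1} {\em $\mu(Z_j)^2\le\mu(Z_{j+1})$.}

{\bf Proof.} We have $Z_j^2=\sum w_{\tau\tau'}\,x_{B(\tau)\cup B(\tau')}$, where the sum is over the good sequences $\tau\tau'$ of length $2^{j+1}$, since the other products vanish. For each of them, $x_{B(\tau\tau')}-x_{B(\tau)\cup B(\tau')}$ is a $0/1$-valued element of $\mathcal{R}_{2d}$. Hence $\mu(Z_j)^2\le\mu(Z_j^2)\le\mu(Z_{j+1})$. \qed

\medskip
{\bf Claim 2} {\em $\mu(Z_j)\le(|V|+1)^d\,\alpha_w^{2^j}$.}

{\bf Proof.} For a stable set $B$, let $\overline{B}=\{v:N(v)\subseteq N(B)\}$. This set is stable. Indeed, suppose that $u,v\in\overline{B}$ are adjacent. Then $u\in N(B)$, so $u$ has a neighbor $b\in B$. But then $b\in N(u)\subseteq N(B)$, although $B$ is stable.

By induction, all entries of a good sequence $\tau$ lie in $\overline{B(\tau)}$. So the coefficient of $x_B$ in $Z_j$ is at most $w(\overline{B})^{2^j}\le\alpha_w^{2^j}$. There are at most $(|V|+1)^d$ bases, and $\mu(x_B)\le1$ for each. \qed

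\medskip
Since $\mu(Z_0)\ge0$, the claims give $\mu(Z_0)\le(|V|+1)^{d/2^j}\alpha_w$ for every $j$. Let $j\to\infty$. \qed

\begin{theo}\label{positive}
Let $r,s\ge2$ and $k=2R(r,s)-2$. Then $\LAS_k(G)=\STAB(G)$ for every $(sK_2,K_r)$-free graph $G$.
\end{theo}

{\bf Proof.} Let $S$ be stable, and let $B\subseteq S$ be minimal with $N(B)=N(S)$. Each $b\in B$ has a neighbor $p_b$ with no other neighbor in $B$. If $|B|\ge R(r,s)$, then $s$ of the vertices $p_b$ form a stable set, and with their neighbors in $B$ they induce $sK_2$. So Lemma \ref{squaring} applies with $d=R(r,s)-1$. \qed

\medskip
For example, level $2\omega$ is exact for every $2K_2$-free graph of clique number $\omega\ge1$.

\section{Structure of a family of $(11P_3,K_8)$-free graphs}\label{construction}

The graphs below are partitioned into small cliques, and a stable set must miss one of these. Roughly, a stable set points to a target in one of two grids, and the clique at the target is missed. We shall show that a certificate of low degree cannot tell this clique from the other missed cliques.

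Let $U_h=\{1,2,3\}^h$. For distinct $\lambda,\sigma\in U_h$, write $\lambda<_1\sigma$ if $\lambda$ has the smaller letter at the first position where they differ. Write $\lambda<_2\sigma$ if it has the smaller letter at the last such position. We identify each word with the pair of its ranks, from $1$ to $3^h$, in these two orders. Thus $U_h$ becomes the usual digit-reversal point set inside the grid $\Gamma_h=\{0,\dots,3^h+1\}^2$. No two of its points share a coordinate, and none lies on the boundary.

For $h_1,h_2\ge1$ and $N\ge3$, the graph $G=G(h_1,h_2,N)$ has two {\em sides} $j=1,2$. Side $j$ is the disjoint union of the following {\em cells}.
\begin{itemize}
\item For each $\lambda\in U_{h_j}$ there is a {\em visible} cell. It has four vertices, of {\em types} $(1,+)$, $(1,-)$, $(2,+)$, $(2,-)$.
\item For each point $p$ of the box $\mathcal{B}_j=\Gamma_{h_j}\times\{1,\dots,N\}$ with $(p_1,p_2)\notin U_{h_j}$ there is a {\em hidden} cell, which lies in {\em layer} $p_3$. It has an {\em escape} vertex and one vertex of each type $(i,\pm)$, $i=1,2,3$. However, $(i,+)$ is omitted if $p_i$ is the largest $i$-th coordinate in $\mathcal{B}_j$, and $(i,-)$ is omitted if it is the smallest.
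\end{itemize}
For a vertex $v$ of type $(i,\pm)$, let $c(v)$ be the $i$-th coordinate of its cell. We say that $v$ is {\em true at} a point $z$ if $z_i>c(v)$ for type $(i,+)$, or $z_i<c(v)$ for type $(i,-)$. The edges are as follows.
\begin{enumerate}
\item[(E1)] Each cell is a clique.
\item[(E2)] A vertex $u$ of type $(i,+)$ is adjacent to a vertex $v$ of type $(i,-)$ if $c(v)\le c(u)+1$, provided that either $i=3$, or $u,v$ are on the same side and at least one of them is hidden.
\item[(E3)] Each escape vertex of side 1 is adjacent to each escape vertex of side 2.
\end{enumerate}
Two vertices that are true at a common point are never joined by (E2).

Direct the edges (E2) from $+$ to $-$, and the edges (E3) from side 1 to side 2. We divide them into ten {\em bundles}. The edges (E3) form one bundle, and the edges (E2) with $i=3$ form another. For each side and each $i\in\{1,2\}$, the edges (E2) form two bundles, according to whether the tail is hidden or visible. Comparing $c(u)$ with $c(u')$ in the case of (E2), we obtain:
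\begin{equation}\label{bundle}
\text{if a bundle contains $(u,v)$ and $(u',v')$, then it contains $(u,v')$ or $(u',v)$.}
\end{equation}

\begin{lemm}\label{free}
The graph $G$ is $(11P_3,K_8)$-free.
\end{lemm}

{\bf Proof.} Every induced $P_3$ has an edge between two cells, which lies in a bundle. By (\ref{bundle}), different components of an induced subgraph cannot have edges in the same bundle. So $G$ is $11P_3$-free.

The vertices of any one of the six types form a stable set. So do the escape vertices of any one side. Two adjacent escape vertices have no common neighbor. Hence a clique has at most seven vertices. \qed

\medskip
We now describe some stable sets. A {\em pattern} on $U_h$ is a map
$$P:U_h\to\{(1,+),(1,-),(2,+),(2,-),\emptyset\}.$$
It selects at most one vertex in each visible cell of a side. Let $e(P)$ be the number of words mapped to $\emptyset$, and call $P$ {\em full} if $e(P)=0$. We say that $P$ {\em points to} $\sigma\in U_h$ if all selected vertices are true at $\sigma$. This forces $P(\sigma)=\emptyset$.

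A {\em filling} of a layer selects one vertex in each hidden cell of that layer, on both sides. We use the following fillings.
\begin{itemize}
\item The filling $\mathsf{R}$ selects the vertices of type $(3,+)$, and $\mathsf{L}$ selects those of type $(3,-)$.
\item Let $\xi_j\in U_{h_j}\cup\{*\}$ for $j=1,2$. If $\xi_j=*$, the filling $(\xi_1,\xi_2)$ selects the escape vertices on side $j$. Otherwise it selects in each cell of side $j$, by a fixed rule, a vertex of type $(1,\pm)$ or $(2,\pm)$ that is true at $\xi_j$. One exists because the cell does not lie above $\xi_j$.
\end{itemize}
A word over an alphabet containing $\mathsf{R}$ and $\mathsf{L}$ is {\em admissible} if it starts with $\mathsf{R}$, ends with $\mathsf{L}$, has no $\mathsf{R}$ after an $\mathsf{L}$, and has no $\mathsf{R}$ immediately followed by $\mathsf{L}$. Stretching preserves admissibility. The next fact follows directly from (E1)--(E3).

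\begin{obse}\label{stable}
Take patterns $P_1,P_2$ on the two sides and an admissible word of $N$ fillings, one for each layer. Suppose that $*$ is used on at most one side. Suppose also that on each side $j$ at most one word $\sigma_j$ is used in the fillings, and that $P_j$ points to $\sigma_j$ if it is used. Then the selected vertices form a stable set, which misses exactly $e(P_1)+e(P_2)$ cells. \qed
\end{obse}

\begin{lemm}\label{alpha}
The number of cells of $G$ is $\alpha(G)+1$.
\end{lemm}

{\bf Proof.} Take $P_1$ pointing to some $\sigma$ with $e(P_1)=1$, a full pattern $P_2$, and the fillings $\mathsf{R},(\sigma,*),\mathsf{L},\dots,\mathsf{L}$. This gives a stable set that misses one cell.

Suppose that a stable set $S$ meets every cell. By (E3), it has no escape vertex on some side $j$; from now on we consider only that side. Let $z$ be the least point of $\mathcal{B}_j$ at which all hidden $+$ vertices of $S$ are true. Every $-$ vertex $v$ of $S$, hidden or visible, is true at $z$. Indeed, let $v$ have type $(i,-)$. If $z_i$ is the smallest $i$-th coordinate in $\mathcal{B}_j$, then $c(v)>z_i$ by construction. Otherwise $z_i=c(u)+1$ for a hidden vertex $u\in S$ of type $(i,+)$, and $c(v)>z_i$ by (E2). Symmetrically, every $+$ vertex of $S$ is true at the greatest point $z'$ at which all hidden $-$ vertices of $S$ are true.

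Thus $z\le z'$, and all hidden vertices of $S$ are true on the box between $z$ and $z'$. No vertex is true at the point of its own cell, so this box contains no point with a hidden cell. Its projection to $\Gamma_{h_j}$ is therefore a rectangle contained in $U_{h_j}$, that is, a single word $\lambda$. Then the vertex of $S$ in the visible cell of $\lambda$ is true at $\lambda$, a contradiction. \qed

\section{The Lasserre rank of $(11P_3,K_8)$-free graphs}

We need two lemmas about the map $Q$ of Proposition \ref{duality}. The first concerns its dependence on the hidden cells.

\begin{lemm}\label{hiding}
Fix $k,h_1,h_2$ and $\varepsilon>0$. Suppose that for every $N\ge3$ the graph $G(h_1,h_2,N)$ has a map $Q_N$ as in Proposition \ref{duality}. Then there are $N$ and cuts $t_1<t_2$ with the following property. Write $Q(P_1,P_2;\xi_1,\xi_2)$ for the value of $Q_N$ at the stable set given by $P_1,P_2$ and the stretching of $\mathsf{R}\,(\xi_1,\xi_2)\,\mathsf{L}$ with these cuts. Whenever $P_1$ points to $\sigma_1$ and $P_2$ points to $\sigma_2$,
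$$\|Q(P_1,P_2;\sigma_1,*)-Q(P_1,P_2;*,\sigma_2)\|\le2\varepsilon .$$
\end{lemm}

{\bf Proof.} Let $\mathcal{W}$ be the set of admissible words over $\{\mathsf{R},\mathsf{L},\mathsf{x},\mathsf{y}\}$. A {\em setting} consists of $P_1,\sigma_1,P_2,\sigma_2$ as in the statement, with $\mathsf{x}$ read as $(\sigma_1,\sigma_2)$, and with a choice of reading $\mathsf{y}$ as $(\sigma_1,*)$ or as $(*,\sigma_2)$. By Observation \ref{stable}, a setting and an admissible word $w$ of length $N$ define a stable set $S(w)$. Let $\hat w$ be obtained from $w$ by changing every $\mathsf{x}$ to $\mathsf{y}$, and put
$$\Phi_N(w)=\sum_{\text{settings}}\|Q_N(S(w))-Q_N(S(\hat w))\|^2 .$$
Whether a vertex lies in $S(w)$ depends on at most one letter of $w$. So $\Phi_N$ has degree at most $2k$. By Lemma \ref{alpha}, $\|Q_N(S(w))\|^2=e(P_1)+e(P_2)-1$, so $\Phi_N$ is bounded independently of $N$.

Let $\Phi$ be given by Lemma \ref{pumping}. Apply part $(ii)$ to the four families of admissible words
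$$\mathsf{Rx(yLx)}^n\mathsf{L},\qquad \mathsf{RxyL(xL)}^n,\qquad \mathsf{Rxy(Ry)}^n\mathsf{L},\qquad \mathsf{R(xyR)}^n\mathsf{yL}.$$
This gives
$$\Phi(\mathsf{RxL})=\Phi(\mathsf{RxyLxL})=\Phi(\mathsf{RxyL})=\Phi(\mathsf{RxyRyL})=\Phi(\mathsf{RyL}).$$
The last value is $0$, since that word has no $\mathsf{x}$. By part $(i)$, there are $N$ and cuts $t$ with $\Phi_N(\mathsf{RxL}[t])\le\varepsilon^2$. Then both vectors in the statement are within $\varepsilon$ of $Q(P_1,P_2;\sigma_1,\sigma_2)$. \qed

\medskip
The second lemma concerns the visible cells.

\begin{lemm}\label{line}
For all $k$, $C$ and $\varepsilon>0$ there is $h$ with the following property. Let $F$ be a function of degree at most $k$ from the set of all patterns on $U_h$ to a Euclidean space, with $\|F(P)\|^2\le C(1+e(P))$. Then there are patterns $P_K$, for $K\subseteq\{1,2,3\}$, and vectors $v_0,\dots,v_3$ such that:
\begin{enumerate}
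\item[$(i)$] $e(P_K)=|K|$, and $P_K$ points to some word if $K\ne\emptyset$;
\item[$(ii)$] $\|F(P_K)-v_0-\sum_{i\in K}v_i\|\le\varepsilon$ for every $K$.
\end{enumerate}
\end{lemm}

{\bf Proof.} For the moment let $h$ and $F$ be arbitrary, subject to the hypotheses. The constants $C_1,C_2,C_3$ below depend only on $k$ and $C$.

The {\em line} $\Lambda(\sigma,\tau)$ is the set of the three words that agree with $\sigma$ outside position $\tau$. For a full pattern $P$ and a line $\Lambda$, put
$$I(P,\Lambda)=\min_{v_0,\,(v_\lambda)_{\lambda\in\Lambda}}\ \sum_{P'}\Big\|F(P')-v_0-\sum_{\lambda\in\Lambda:\,P'(\lambda)=\emptyset}v_\lambda\Big\|^2,$$
where $P'$ ranges over the $125$ patterns that agree with $P$ outside $\Lambda$. This is a squared distance to a linear subspace, so it is a fixed quadratic form in the values $F(P')$. Hence it has degree at most $2k$ as a function of $P$. Also $0\le I(P,\Lambda)\le500C$.

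For a word $\sigma$, a set $Z$ of positions and $u\in\{1,2\}^h$, we define a full pattern $P(\sigma,Z,u)$. If $\lambda$ agrees with $\sigma$ outside $Z$, it is mapped to $(1,+)$. Otherwise let $a$ and $b$ be the first and the last position outside $Z$ where they differ. Then $\lambda$ is mapped to
$$(1,\mathrm{sign}(\sigma_a-\lambda_a))\ \text{ if }u_a=1,\qquad(2,\mathrm{sign}(\sigma_b-\lambda_b))\ \text{ if }u_a=2 .$$
For $\tau\in Z$, let $J(\tau,Z,u)$ be the average of $I(P(\sigma,Z,u),\Lambda(\sigma,\tau))$ over all $\sigma\in U_h$. Write $J(\tau,u)=J(\tau,\{\tau\},u)$.

\medskip
{\bf Claim 1} {\em If $u=1^\tau2^{h-\tau}$ and $J(\tau,u)\le\varepsilon^2$, then the conclusion of the lemma holds for $F$.}

{\bf Proof.} Choose $\sigma$ such that $P=P(\sigma,\{\tau\},u)$ and $\Lambda=\Lambda(\sigma,\tau)$ satisfy $I(P,\Lambda)\le\varepsilon^2$. Consider $\lambda\notin\Lambda$. If $a<\tau$, then $a$ is the first position where $\lambda$ differs from each word of $\Lambda$. If $a>\tau$, then $b$ is the last such position. In both cases the vertex selected at $\lambda$ is true at all three words of $\Lambda$.

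Let these words be $\sigma^1<_1\sigma^2<_1\sigma^3$. Obtain $P_K$ from $P$ by mapping $\sigma^i$ to $\emptyset$ if $i\in K$, to $(1,+)$ if $i$ is smaller than all elements of $K$, and to $(1,-)$ otherwise. For $K\ne\emptyset$, this pattern points to $\sigma^{\min K}$. The definition of $I$ gives $(ii)$. \qed

\medskip
{\bf Claim 2} {\em $\sum_{\tau\in Z}J(\tau,Z,u)\le C_1$ for all $Z$ and $u$.}

{\bf Proof.} Let $m=|Z|$, and let $W$ be a set of $3^m$ words that agree outside $Z$. The pattern $P=P(\sigma,Z,u)$ is the same for all $\sigma\in W$. Restrict $F$ to the patterns that agree with $P$ outside $W$, and let $\sum_Tc_T1_T$ be its expansion at $P$.

For a line $\Lambda\subseteq W$, take as $v_0$ the constant term and as $v_\lambda$ the coefficient of the partial map $\lambda\mapsto\emptyset$. By the Cauchy--Schwarz inequality, $I(P,\Lambda)\le125^2\sum\|c_T\|^2$, summed over the remaining $T$ with domain in $\Lambda$. These are of two kinds.
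\begin{itemize}
\item The domain of $T$ has at least two words. Then it lies in only one line. By Lemma \ref{coefficients}, the sum of $\|c_T\|^2$ over all such $T$ is at most $\gamma_kC(1+3^m)$.
\item The domain of $T$ is one word, which is not mapped to $\emptyset$. Then it lies in $m$ lines of $W$. Apply Lemma \ref{coefficients} to the further restriction to full patterns. The sum of $\|c_T\|^2$ over all such $T$ is at most $\gamma_kC$.
\end{itemize}
Therefore
$$\sum_{\Lambda\subseteq W}I(P,\Lambda)\le125^2\gamma_kC(1+3^m+m)\le C_13^{m-1}.$$
Each direction $\tau\in Z$ has $3^{m-1}$ lines in $W$. The claim follows by averaging over $W$. \qed

\medskip
{\bf Claim 3} {\em Let $m\ge2$, and let $D$ be a set of $m^2(m-1)+1$ positions. For every $u$, the average of $J(\tau,u)$ over $\tau\in D$ is at most $C_3/m$.}

{\bf Proof.} Fix $\sigma$, $\tau\in D$, and a partition of $D\setminus\{\tau\}$ into sets $Z_1,\dots,Z_{m^2}$ of size $m-1$. Put $\Lambda=\Lambda(\sigma,\tau)$, $P^0=P(\sigma,\{\tau\},u)$ and $P^l=P(\sigma,Z_l\cup\{\tau\},u)$. We can have $P^l(\lambda)\ne P^0(\lambda)$ only if $Z_l$ contains one of the positions $a,b$ used to define $P^0(\lambda)$. So for each $\lambda$ this happens for at most two indices $l$.

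For $y\in\{0,1\}^{m^2}$ define a full pattern $P^y$ as follows. Let $P^y(\lambda)=P^l(\lambda)$ for the least $l$ with $y_l=1$ and $P^l(\lambda)\ne P^0(\lambda)$. If there is no such $l$, let $P^y(\lambda)=P^0(\lambda)$. Each value of $P^y$ depends on at most two coordinates of $y$. So $y\mapsto I(P^y,\Lambda)$ has degree at most $4k$ and takes values in $[0,500C]$. Its linear coefficients at $0$ are the numbers $I(P^l,\Lambda)-I(P^0,\Lambda)$. By Lemma \ref{coefficients} and the Cauchy--Schwarz inequality, their average absolute value is at most $C_2/m$.

Now average over $\sigma$, $\tau$ and the partition. For a uniformly random $m$-element set $Z\subseteq D$ and a uniformly random $\tau\in Z$, we obtain
$$\mathbb{E}\,J(\tau,u)\le\mathbb{E}\,J(\tau,Z,u)+C_2/m\le(C_1+C_2)/m,$$
where the last step is Claim 2. \qed

\medskip
Suppose that the lemma fails, and choose a counterexample $F$ for every $h$. Let $\mathcal{W}$ consist of the words
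$$w_{ij}=1\,(2\,1)^i\,2'\,(1'\,2')^j\qquad(i,j\ge0)$$
over the alphabet $\{1,2,1',2'\}$. For a stretching of length $h$ of one of them, let $\tau$ be its last unprimed position, and let $u$ be obtained by erasing the primes. Let $\Phi_h$ take the value $J(\tau,u)$ on it.

For fixed $\sigma$ and $\tau$, each value of $P(\sigma,\{\tau\},u)$ depends on at most one letter of $u$. Two consecutive letters determine whether a given position is the last unprimed one. So $\Phi_h$ has degree at most $2k+2$, and Lemma \ref{pumping} gives a function $\Phi$. By Claim 1, $\Phi(w_{00})\ge\varepsilon^2$. By Lemma \ref{pumping}$(ii)$, $\Phi(w_{ij})=\Phi(w_{00})$ for all $i,j$.

Choose $m\ge2$ with $C_3/m<\varepsilon^2/2$, and let $M=m^2(m-1)+1$. By Lemma \ref{pumping}$(i)$, there are $h$ and cuts $t_1<\dots<t_{2M-1}$ such that $\Phi_h(w_{ij}[t])\ge\varepsilon^2/2$ whenever $i+j=M-1$. These $M$ stretchings all give the same $u$, and they give the distinct positions $\tau=t_{2i+1}$. This contradicts Claim 3. \qed

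\begin{theo}\label{negative}
For every $k\ge1$ there is an $(11P_3,K_8)$-free graph $G=G(h_1,h_2,N)$ with $\las_k(G)>\alpha(G)$.
\end{theo}

{\bf Proof.} Let $\varepsilon=1/200$. Take $h_1$ from Lemma \ref{line} with $C=9$. Let $\Pi$ be the set of pairs $(P,\sigma)$ such that $P$ is a pattern on $U_{h_1}$ pointing to $\sigma$. Take $h_2$ from Lemma \ref{line} with $C=3^{h_1}|\Pi|$.

Suppose that $\las_k=\alpha$ for all the graphs $G(h_1,h_2,N)$. Then Proposition \ref{duality} and Lemma \ref{hiding} give a map $Q$. It has degree at most $k$ in each of the two patterns, and
$$\|Q(P,P';\xi_1,\xi_2)\|^2=e(P)+e(P')-1$$
whenever Observation \ref{stable} applies.

For every pattern $P'$ on side 2, put $F_2(P')=(Q(P,P';\sigma,*))_{(P,\sigma)\in\Pi}$. Then $\|F_2(P')\|^2\le3^{h_1}|\Pi|(1+e(P'))$. Lemma \ref{line} gives patterns $P'_K$, pointing to words $\sigma'_K$ for $K\ne\emptyset$, with
\begin{equation}\label{relation}
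\|F_2(P'_{\{1\}})+F_2(P'_{\{2\}})-F_2(P'_{\{1,2\}})-F_2(P'_\emptyset)\|\le4\varepsilon .
\end{equation}
For every pattern $P$ on side 1, put
$$F_1(P)=Q(P,P'_{\{1\}};*,\sigma'_{\{1\}})+Q(P,P'_{\{2\}};*,\sigma'_{\{2\}})-Q(P,P'_{\{1,2\}};*,\sigma'_{\{1,2\}}).$$
This function has degree at most $k$, and $\|F_1(P)\|^2\le9(1+e(P))$.

Let $(P,\sigma)\in\Pi$. Three uses of Lemma \ref{hiding}, together with (\ref{relation}), show that $F_1(P)$ is within $10\varepsilon$ of $Q(P,P'_\emptyset;\sigma,*)$. The latter vector has norm $\sqrt{e(P)-1}$.

Now apply Lemma \ref{line} to $F_1$, and put $\eta=11\varepsilon$. We obtain vectors $v_0,\dots,v_3$ such that
$$\Big|\,\big\|v_0+\textstyle\sum_{i\in K}v_i\big\|-\sqrt{|K|-1}\,\Big|\le\eta\qquad\text{for all nonempty }K\subseteq\{1,2,3\}.$$
The singletons give $\|v_0+v_i\|\le\eta$. Then $K=\{1,2\}$ gives $\|v_0\|\ge1-3\eta$. Finally $K=\{1,2,3\}$ gives
$$\sqrt2+\eta\ \ge\ 2\|v_0\|-3\eta\ \ge\ 2-9\eta .$$
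This is false, since $10\eta=0.55<2-\sqrt2$. So some $G(h_1,h_2,N)$ has $\las_k>\alpha$, and it is $(11P_3,K_8)$-free by Lemma \ref{free}. \qed

\section{The stable set polytope of $(sH,K_r)$-free graphs}

We first remove the triangles by turning each cell into a ferry. The transformation is a variant of Poljak's subdivision argument \cite{Pol}.

\begin{theo}\label{triangle}
For every $k\ge1$ there is a $3$-colorable $(11P_6,$triangle$)$-free graph $G'$ with $\las_k(G')\ge\alpha(G')+1$. In particular, $(P_{76},$triangle$)$-free graphs have unbounded Lasserre rank.
\end{theo}

{\bf Proof.} Let $G=(V,E)$ be given by Theorem \ref{negative}. Build $G'$ by taking a path $a_vc_vb_v$ for each $v\in V$. Add the edge $a_ub_v$ whenever $u,v$ are distinct vertices of one cell, and whenever $(u,v)$ lies in a bundle. The $a$-vertices, the $b$-vertices and the $c$-vertices form three stable sets, and the two neighbors of each $c_v$ are nonadjacent. So $G'$ is $3$-colorable and triangle-free.

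Each cell becomes a ferry. By Observation \ref{ferry}, every induced $P_6$ has an edge $a_ub_v$ with $(u,v)$ in a bundle. By (\ref{bundle}), $G'$ is $11P_6$-free.

A stable set of $G'$ has two vertices on the path of $v$ only if it contains $a_v$ and $b_v$. The vertices $v$ for which this happens form a stable set of $G$. So $\alpha(G')\le|V|+\alpha(G)$. On the other hand, apply Observation \ref{transfer} to the map
$$S\mapsto\{a_v,b_v:v\in S\}\cup\{c_v:v\notin S\}.$$
It gives $\las_k(G')\ge|V|+\las_k(G)>\alpha(G')$.

Finally replace every vertex of $G'$ by $m$ pairwise nonadjacent copies. This multiplies $\alpha$ by $m$, and it multiplies $\las_k$ by at least $m$ by Observation \ref{transfer}. So for large $m$ the difference is at least $1$. The graph stays $3$-colorable and triangle-free. It stays $11P_6$-free because no two vertices of $11P_6$ have the same neighborhood. The last assertion holds because $P_{76}$ contains an induced $11P_6$. \qed

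\begin{theo}\label{dichotomy}
For a graph $H$ with at least one vertex, the following statements are equivalent:
\begin{enumerate}
\item[$(a)$] for all $s,r\ge1$, the class of $(sH,K_r)$-free graphs has bounded Lasserre rank;
\item[$(b)$] $H$ has maximum degree at most one.
\end{enumerate}
\end{theo}

{\bf Proof.} If $(b)$ holds, then $sH$ is an induced subgraph of $s'K_2$ for some $s'\ge2$, and Theorem \ref{positive} gives $(a)$. Otherwise $H$ contains an induced $P_3$ or a triangle. In the first case the graphs of Theorem \ref{negative} are $(11H,K_8)$-free. In the second case the graphs of Theorem \ref{triangle} are $(H,K_3)$-free. So $(a)$ fails. \qed

\section{A note on the remaining cases}

We have not tried to optimize the constants $8$, $11$ and $76$, and the following questions are not settled here.
\begin{itemize}
\item[$(i)$] What is the largest $t$ for which $(P_t,$triangle$)$-free graphs have bounded Lasserre rank? By Theorem \ref{triangle} it is at most $75$.
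\item[$(ii)$] Do $(P_5,K_r)$-free graphs, or $(2P_3,K_r)$-free graphs, have bounded Lasserre rank for every $r$?
\item[$(iii)$] How fast can the rank of an $(11P_3,K_8)$-free graph grow with its order? Our proof uses Ramsey's theorem and compactness, and gives no explicit rate.
\end{itemize}

\end{document}
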